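# Exact weight conditions for φ-mixing sums with bounded variances, and the intercept in errors-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that $\sum c_kX_k$ converges almost surely for every centered φ-mixing sequence with bounded variances if and only if $\sum c_k^2\exp\big(\lambda\sqrt{\log^+(1/|c_k|)}\big)<\infty$ for some $\lambda>0$. When the condition fails, we construct a φ-mixing sequence of symmetric random signs, not stationary in general, for which the series diverges. A parallel criterion holds for triangular arrays whose rows tend to zero in $\ell^2$. In the simple linear errors-in-variables model, we characterize the designs for which the least-squares intercept is strongly consistent under all identically distributed φ-mixing errors with zero means and finite positive variances. In particular, a design bound of order $1/n$, assumed by Hu, Chen and Sung for ψ-mixing errors, can be relaxed to $\exp(-\lambda\sqrt{\log n})$. For φ-mixing errors it cannot be relaxed to $\exp(-o(\sqrt{\log n}))$.

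**Keywords** Strong law of large numbers · Weighted sum · φ-Mixing · Counterexample · Strong consistency · Errors-in-variables regression

**Mathematics Subject Classification** 60F15 · 62J05

## 1 Introduction

Consider weighted sums
$$\sum_{k=1}^{k_n}a_{nk}X_k \tag{1.1}$$
of centered random variables with bounded variances. For independent variables, (1.1) tends to zero in $L^2$ whenever $A_n=\sum_k a_{nk}^2\to0$, and $\sum c_kX_k$ converges a.s. whenever $\sum c_k^2<\infty$. We ask what replaces these conditions under φ-mixing with no prescribed rate.

**Definition 1.1** For a finite or infinite sequence $\{X_n\}$ of random variables or vectors, put $\mathcal F_i^j=\sigma(X_k:i\le k\le j)$ and
$$\varphi(n)=\sup_m\sup\big\{|P(B\mid A)-P(B)|:A\in\mathcal F_1^m,\ P(A)>0,\ B\in\mathcal F_{m+n}^\infty\big\}.$$
An infinite sequence is *φ-mixing* if $\varphi(n)\to0$. It is *ψ-mixing* if the same holds with $|P(B\mid A)/P(B)-1|$ in place of the difference, which is a stronger requirement.

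Hu et al. (2017) extended the strong laws of Cuzick (1995) and Baxter et al. (2004) to ψ-mixing sequences without a rate. Their weights satisfy a Cesàro condition, which forces $\sum_k|a_{nk}|$ to be bounded in the normalization (1.1). In their application to errors-in-variables (EV) regression, this leads to an additional design hypothesis for the intercept. Later work on the EV model treats other dependence structures; see Ding and Jiang (2024) and Hu et al. (2024).

Results for φ-mixing sequences usually assume a rate such as $\sum\varphi^{1/2}(2^n)<\infty$; see, for example, Dzung and Thành (2021). Without a rate, the inequality of Shao (1988) bounds the variance of a sum of $n$ terms by $n^{1+o(1)}$ (Hu et al. 2017, Lemma 2.2 and Remark 2.1). That estimate is not fine enough to identify the admissible weights.

The function that does identify them is
$$\Phi_\lambda(t)=t^2\exp\Big(\lambda\sqrt{\log^+(1/|t|)}\Big),\qquad \Phi_\lambda(0)=0,\quad\lambda>0.$$
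Let $\mathcal M$ be the class of φ-mixing sequences with $EX_k=0$ and $\sup_kEX_k^2<\infty$. A *sign* is a random variable taking each of the values $\pm1$ with probability $1/2$. Our first result concerns arrays.

**Theorem 1.1** *Let $\{a_{nk},n\ge1,1\le k\le k_n\}$ satisfy $A_n\to0$, and consider the condition*
$$\sup_n\sum_k\Phi_\lambda(a_{nk})<\infty\quad\text{for some }\lambda>0. \tag{1.2}$$

*(i) If (1.2) holds and $\{X_k\}\in\mathcal M$, then $\max_{m\le k_n}|\sum_{k\le m}a_{nk}X_k|\to0$ in $L^2$. The convergence is also almost sure if $\sum_nA_n<\infty$.*

*(ii) If (1.2) fails, there is a φ-mixing sequence of signs for which the sums (1.1) are not bounded in probability and $\limsup_n|\sum_ka_{nk}X_k|=\infty$ a.s.*

The second is the exact form of the Khintchine–Kolmogorov convergence theorem for $\mathcal M$.

**Theorem 1.2** *The series $\sum c_kX_k$ converges a.s. for every $\{X_k\}\in\mathcal M$ if and only if $\sum\Phi_\lambda(c_k)<\infty$ for some $\lambda>0$. If the condition fails, the series diverges a.s. for some φ-mixing sequence of signs.*

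For instance, $c_k=k^{-1/2}\exp(-(\log k)^q)$ is square summable for every $q>0$, but it gives convergence throughout $\mathcal M$ exactly when $q\ge1/2$. We also obtain the exact correction to Kolmogorov's variance criterion.

**Corollary 1.1** *Let $\omega(k)\ge1$ be nondecreasing. The condition $\sum\omega(k)EY_k^2/k^2<\infty$ implies $n^{-1}\sum_{k\le n}Y_k\to0$ a.s. for every centered φ-mixing sequence $\{Y_k\}$ if and only if*
$$\liminf_{k\to\infty}\frac{\log\omega(k)}{\sqrt{\log k}}>0 .$$

These results are proved in Section 2. Section 3 determines how far the design hypothesis of Hu et al. (2017) can be weakened for φ-mixing errors.

The letter $C$ denotes positive constants that may change from line to line. They are absolute in Lemmas 2.1–2.4 and 2.6. We write $I(A)$ for an indicator, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\kappa_0=2^{-10}$.

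## 2 Lemmas and Proofs

We use the classical bound $|\operatorname{Corr}(f,g)|\le2\varphi^{1/2}(1)$, where $f$ and $g$ depend on the variables before and after a given cut, respectively (Bradley 2005, (1.13)).

Since $\sqrt{a+b}\le\sqrt a+\sqrt b$, for fixed $\lambda$ and $K$ we have
$$\Phi_\lambda(s)\le C\Phi_\lambda(t)\ \text{ if }|s|\le K|t|,\qquad \Phi_\lambda(s+t)\le C\{\Phi_\lambda(s)+\Phi_\lambda(t)\}. \tag{2.1}$$
Considering $|t|\ge1/k$ and $|t|<1/k$ separately gives
$$\Phi_\lambda(t)\le t^2e^{\lambda\sqrt{\log k}}+C\Phi_\lambda(1/k),\qquad k\ge1. \tag{2.2}$$

The first lemma is a conditional version of the argument of Hoffmann-Jørgensen (1974), which Peligrad (1985) adapted to φ-mixing.

**Lemma 2.1** *Let $Z_0,Z_1,\dots,Z_n$ have $\varphi(1)\le\kappa_0$, where $Z_0$ is a random vector and $Z_1,\dots,Z_n$ are real and square integrable. Put $S_k=Z_1+\dots+Z_k$, $M=\max_k|S_k|$ and $Z^*=\max_{k\ge1}|Z_k|$. If $P(M>u_0)\le\kappa_0$, then*
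$$E(M^2\mid Z_0)\le C\{u_0^2+E(Z^{*2}\mid Z_0)\}, \tag{2.3}$$
$$E\min(M,1)^4\le C\{u_0^4+EZ^{*2}\}. \tag{2.4}$$
*One can take $u_0=C\sum_{k\ge1}E|Z_k|$. If $Z_1,\dots,Z_n$ are centered, one can take $u_0=C\|S_n\|_2$.*

*Proof* Let $F\in\sigma(Z_0)$ have positive probability, and write $P_F=P(\cdot\mid F)$. For $u>u_0$, let $\tau$ be the first $k$ with $|S_k|>u$. On $\{M>4u,Z^*\le u\}$ we have $\max_{l>\tau}|S_l-S_\tau|>2u$. For fixed $k$, the event $\{\max_{l>k}|S_l-S_k|>2u\}$ depends only on the variables after $k$ and is contained in $\{M>u\}$. Decomposing according to $\tau$ gives
$$P_F(M>4u)\le P_F(Z^*>u)+2^{-9}P_F(M>u).$$
Integration against $2u\,du$ on $(0,\infty)$ gives (2.3). Integration against $4u^3du$ on $(0,1)$, with $F=\Omega$, gives
$$2^{-8}E\min(M,1)^4\le u_0^4+EZ^{*2}+2^{-9}E\min(M,1)^4,$$
and hence (2.4).

The first choice of $u_0$ follows from Markov's inequality. For centered variables, the correlation bound gives $\|S_n-S_k\|_2^2\le2\|S_n\|_2^2$. Stopping at the first $k$ with $|S_k|>2u$, we obtain
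$$P(M>2u)\big(1-\kappa_0-2\|S_n\|_2^2/u^2\big)\le P(|S_n|>u)\le\|S_n\|_2^2/u^2 .$$
This justifies the second choice. □

The exponent $\sqrt{\log n}$ comes from the next lemma. It is suggested by the Ibragimov–Solev description of information-regular stationary Gaussian sequences through the $H^{1/2}$ norm of the logarithm of the spectral density (Ibragimov and Rozanov 1978, Chapter IV). Here a matrix logarithm takes that role.

**Lemma 2.2** *Let $\Gamma$ be a positive definite $n\times n$ matrix with diagonal entries at most $2$. For $1\le t<n$, split it after the $t$-th coordinate as*
$$\Gamma=\begin{pmatrix}\Gamma_1&R\\R^T&\Gamma_2\end{pmatrix},\qquad\Theta_t=\Gamma_1^{-1/2}R\,\Gamma_2^{-1/2}.$$
*If $\|\Theta_t\|\le1/2$ and $\|\Theta_t\|_{HS}\le h$ for all $t$, then $\|\Gamma\|\le2\exp(8h\sqrt{\log2n})$.*

*Proof* Let $L=\log\Gamma$, and let $\Pi$ be the projection on the first $t$ coordinates. Compute the commutators $[\Pi,L]$ and $[\Pi,\Gamma]$ in an eigenbasis of $\Gamma$. The inequality $|\log a-\log b|\le|a-b|/\sqrt{ab}$ gives
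$$\|[\Pi,L]\|_{HS}\le\|\Gamma^{-1/2}[\Pi,\Gamma]\Gamma^{-1/2}\|_{HS}.$$
Put $\Gamma_0=\operatorname{diag}(\Gamma_1,\Gamma_2)$. Since $\|\Theta_t\|\le1/2$, we have $\Gamma\ge\Gamma_0/2$, so $\|\Gamma_0^{1/2}\Gamma^{-1/2}\|^2\le2$. The right side above is therefore at most
$$2\|\Gamma_0^{-1/2}[\Pi,\Gamma]\Gamma_0^{-1/2}\|_{HS}=2\sqrt2\,\|\Theta_t\|_{HS}.$$
Consequently
$$\sum_{i\le t<j}L_{ij}^2\le4h^2\quad\text{for every }t. \tag{2.5}$$

Let $v$ be a unit vector. Put $p_i=v_i^2+1/n$ and $d_{ij}=\sum_{t=i}^{j-1}(p_t+p_{t+1})$ for $i<j$. Since $\sum p_i=2$, (2.5) gives $\sum_{i<j}L_{ij}^2d_{ij}\le16h^2$. Moreover,
$$\sum_{i<j}\frac{v_i^2v_j^2}{d_{ij}}\le\sum_iv_i^2\sum_{j>i}\frac{p_j}{p_i+\dots+p_j}\le\sum_iv_i^2\log\frac2{p_i}\le\log2n .$$
By Jensen's inequality, $L_{ii}\le\log\Gamma_{ii}\le\log2$. The Cauchy–Schwarz inequality now gives $v^TLv\le\log2+8h\sqrt{\log2n}$. □

**Lemma 2.3** *Let $Y_1,\dots,Y_n$ be centered with $\varphi(1)\le\kappa\le\kappa_0$. Suppose that $E(Y_j^2\mid Y_1,\dots,Y_t)\le1$ for $0\le t<j$. Then*
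$$E\Big(\sum_jY_j\Big)^2\le2n\exp\big(C\sqrt{\kappa\log2n}\big).$$

*Proof* We apply Lemma 2.2 to $\Gamma=I+\operatorname{Cov}(Y)$. Fix $t$ and write $Y=(Y^-,Y^+)$ for the corresponding splitting. The correlation bound gives $\|\Theta_t\|\le2\sqrt\kappa\le1/2$.

For a vector $b$, put $G=b^TY^+$. By (2.3),
$$E(G^2\mid Y^-)\le C(EG^2+|b|^2)=Cb^T\Gamma_2b .$$
Let $F\in\sigma(Y^-)$ have positive probability. On $\sigma(Y^+)$, the measure $|P_F-P|$ has mass at most $2\kappa$ and is dominated by $P_F+P$. Hence
$$|E(G\mid F)|\le\sqrt{2\kappa}\,\{E(G^2\mid F)+EG^2\}^{1/2}\le C\sqrt{\kappa\,b^T\Gamma_2b}.$$
Letting $b$ range over a countable dense set, we find that $V=\Gamma_2^{-1/2}E(Y^+\mid Y^-)$ satisfies $|V|\le C\sqrt\kappa$ a.s.

Now $\Theta_t=E(\Gamma_1^{-1/2}Y^-V^T)$, and the covariance matrix of $\Gamma_1^{-1/2}Y^-$ is at most $I$. Bessel's inequality, applied to each coordinate of $V$, yields $\|\Theta_t\|_{HS}^2\le E|V|^2\le C\kappa$. Finally, $E(\sum Y_j)^2\le n\|\Gamma\|$. □

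The conditional moment assumption can be removed at the cost of a logarithmic factor.

**Lemma 2.4** *If $X_1,\dots,X_n$ are centered, $EX_k^2\le1$ and $\varphi(1)\le\kappa\le\kappa_0$, then*
$$E\Big(\sum_kX_k\Big)^2\le Cn(\log2n)^2\exp\big(C\sqrt{\kappa\log2n}\big).$$

*Proof* Let $J=\lfloor\log_4n\rfloor$. Write $X_k=\sum_{l=0}^{J+1}X_k^{(l)}$, where
$$X_k^{(0)}=X_kI(|X_k|\le1),\qquad X_k^{(J+1)}=X_kI(|X_k|>2^J),$$
and $X_k^{(l)}=X_kI(2^{l-1}<|X_k|\le2^l)$ for $1\le l\le J$. Since $\sum_kE|X_k^{(J+1)}|\le2\sqrt n$, (2.3) gives $E(\sum_kX_k^{(J+1)})^2\le Cn$.

For $l\le J$, we have $|X_k^{(l)}|\le2^l$ and $E|X_k^{(l)}|\le2^{1-l}$. Divide the indices into $\lceil n4^{-l}\rceil\le2n4^{-l}$ consecutive blocks of length at most $4^l$. By (2.3) with $u_0=C2^l$, each block sum of the $X_k^{(l)}$ has conditional second moment at most $C4^l$, given all preceding variables. After centering and division by $C2^l$, the block sums satisfy the assumptions of Lemma 2.3. Thus
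$$\operatorname{Var}\Big(\sum_kX_k^{(l)}\Big)\le Cn\exp\big(C\sqrt{\kappa\log2n}\big).$$
Minkowski's inequality over the $J+2$ levels finishes the proof. □

**Lemma 2.5** *Let $\{X_k\}\in\mathcal M$ and $\lambda>0$. There is a constant $C$ such that, for every finitely supported $\{c_k\}$ with $\sum c_k^2\le1$, the variable $M=\max_m|\sum_{k\le m}c_kX_k|$ satisfies*
$$EM^2\le C\sum_k\Phi_\lambda(c_k),\qquad E\min(M,1)^4\le C\Big\{\Big(\sum_k\Phi_\lambda(c_k)\Big)^2+\sum_kc_k^2\Big\}.$$

*Proof* We may assume that $EX_k^2\le1$. By splitting the indices into finitely many residue classes, we may also assume that $\varphi(1)\le\kappa$, where $\kappa\le\kappa_0$ is as small as we wish in terms of $\lambda$.

Let $U_l=\{k:2^{-l-1}<|c_k|\le2^{-l}\}$ for $l\ge0$. Then $\#U_l\le4^{l+1}$. For small enough $\kappa$, Lemma 2.4 gives
$$E\Big(\sum_{k\in U_l}c_kX_k\Big)^2\le C4^{-l}\,\#U_l\,e^{(\lambda/2)\sqrt{l\log2}}\le Ce^{-(\lambda/2)\sqrt{l\log2}}\sum_{k\in U_l}\Phi_\lambda(c_k).$$
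The Minkowski and Cauchy–Schwarz inequalities give $E(\sum c_kX_k)^2\le C\sum\Phi_\lambda(c_k)$. Both assertions now follow from Lemma 2.1, because
$$E\max_k|c_kX_k|^2\le\sum c_k^2\le\sum\Phi_\lambda(c_k).\qquad\square$$

We turn to the lower bound. The construction is hierarchical, in the manner of Dyson (1969). The idea of accumulating small correlations over many scales also appears in the ρ-mixing examples of Bradley (1987). We put a correlation of order $\kappa/\sqrt K$ on each of $K$ scales. The mixing coefficient depends on the sum of their squares, whereas the logarithm of the variance depends on their sum.

**Lemma 2.6** *There is an absolute constant $\kappa_1>0$ with the following property. For $K\ge1$ and $0<\kappa\le\kappa_1$, there are signs $\zeta_1,\dots,\zeta_{2^K}$ with $\varphi(1)\le C\kappa$ such that, for all $b_k\in[1,2]$,*
$$P\Big\{\Big|\sum_kb_k\zeta_k\Big|\ge2^{K/2-3}e^{\kappa\sqrt K/64}\Big\}\ge2^{-8}. \tag{2.6}$$

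*Proof* Take $\kappa_1\le1/8$, and put $g=\kappa/\sqrt K$. Let $\mu_0$ be the law of a sign. Suppose that $\mu_j$ is a law on $\{-1,1\}^{2^j}$ that is invariant under a global change of sign. Let $S$ denote the sum of the coordinates, and define
$$\sigma_j^2=E_{\mu_j}S^2,\qquad f_j=\max\{-1,\min(S/\sigma_j,1)\},$$
$$\mu_{j+1}(u,v)=\mu_j(u)\mu_j(v)\{1+gf_j(u)f_j(v)\}. \tag{2.7}$$
Since $f_j$ is odd, $\mu_{j+1}$ is a probability law and both halves have law $\mu_j$. It is again invariant under a global change of sign. Let $\zeta$ have law $\mu_K$.

*Size of the sum.* Under $\mu_j$, put $Y=S/\sigma_j$, $m_j=EYf_j$ and $q_j=EY^4$. From (2.7),
$$\sigma_{j+1}^2=2\sigma_j^2(1+gm_j^2),\qquad q_{j+1}\le\{(2+8g)q_j+6\}/4 .$$
For the second formula, only odd powers of the two half sums contribute to the term containing $g$, and $E|Y|^3E|Y|\le q_j$. As $q_0=1$, we get $q_j\le6$. Since $m_j=E\min(Y^2,|Y|)$, the Cauchy–Schwarz inequality gives
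$$1=(EY^2)^2\le m_j\,E\max(Y^2,|Y|^3)\le(1+\sqrt6)\,m_j .$$
So $m_j\ge1/4$, and
$$\sigma_K^2\ge2^K(1+g/16)^K\ge2^Ke^{\kappa\sqrt K/32}.$$

Each $\mu_j$ is invariant under exchanging the halves of any dyadic block, and these exchanges act transitively on the coordinates. Under $\mu_j$, every coordinate therefore has covariance $2^{-j}\sigma_jm_j>0$ with $f_j$. It follows from (2.7) that all $E\zeta_k\zeta_l$ are nonnegative. For $W=\sum b_k\zeta_k$ we obtain
$$E|W|\ge EWf_K\ge\sigma_K/4,\qquad EW^2\le4\sigma_K^2 .$$
The Paley–Zygmund inequality gives $P(|W|\ge\sigma_K/8)\ge2^{-8}$, which proves (2.6).

*The mixing coefficient.* Fix $t<2^K$ and the values of $\zeta_1,\dots,\zeta_t$. For $0\le j<K$, let $I_j$ be the dyadic block of length $2^j$ containing $t$, and let $J_j=I_{j+1}\setminus I_j$. Each $J_j$ lies wholly before or wholly after $t$. Let $Q$ be the product of the laws $\mu_j$ over the blocks $J_j$ after $t$. It does not depend on the fixed values. By (2.7), the conditional law of $(\zeta_k)_{k>t}$ has density $Z=e^H/E_Qe^H$ with respect to $Q$, where
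$$H=\sum_{j<K}\log\{1+gf_j(\zeta_{I_j})f_j(\zeta_{J_j})\}.$$

Under $Q$, $H$ is a function of the independent variables $Y_j=\sigma_j^{-1}\sum_{k\in J_j}\zeta_k$ belonging to the blocks after $t$. Each has $EY_j^2=1$. Changing $Y_j$ by $d$ leaves the terms of index $i<j$ unchanged. Since $\sigma_i/\sigma_j\ge2^{(i-j)/2}$ for $i>j$, it changes $H$ by at most
$$4g+2g\sum_{i>j}\min\{2,2^{-(i-j)/2}|d|\}\le Cg\log(2+|d|).$$
By Jensen's inequality, the successive martingale differences $D_j$ of $H-E_QH$ satisfy $|D_j|\le Cg\log(3+|Y_j|)$. If $\kappa_1$ is small enough, then
$$E_Q(e^{2D_j}\mid Y_i,i<j)\le1+2E_Q(D_j^2e^{2|D_j|}\mid Y_i,i<j)\le1+Cg^2 .$$
Hence $E_QZ^2\le E_Qe^{2(H-E_QH)}\le e^{C\kappa^2}$, and so $E_Q|Z-1|\le C\kappa$. Every conditional law of the future is thus within $C\kappa$ of $Q$ in total variation. The same holds for any mixture of these laws, including the unconditional one. Therefore $\varphi(1)\le C\kappa$. □

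*Proof of Theorem 1.1* (i) By the Cauchy–Schwarz inequality and (1.2), $\sum_k\Phi_{\lambda/2}(a_{nk})\le CA_n^{1/2}$. Let $M_n$ be the maximum in the statement. For large $n$, Lemma 2.5 gives
$$EM_n^2\le CA_n^{1/2},\qquad E\min(M_n,1)^4\le CA_n .$$
These bounds prove the two assertions.

(ii) Fix $\lambda,B>0$ and an integer $k_0\ge0$. Let $N_{nl}$ be the number of $k>k_0$ with $2^{-l-1}<|a_{nk}|\le2^{-l}$. We claim that, for arbitrarily large $n$, there are $l\ge0$ and $K\ge1$ with
$$N_{nl}\ge2^K,\qquad 2^K4^{-l}e^{\lambda\sqrt K}\ge B. \tag{2.8}$$
Suppose not. For large $n$ and any $l$ with $N_{nl}>2^l$, take $K=\lfloor\log_2N_{nl}\rfloor\ge l$. This gives $N_{nl}4^{-l}\le2Be^{-\lambda\sqrt l}$. Therefore, for all large $n$,
$$\sum_{k>k_0}\Phi_{\lambda/2}(a_{nk})\le\sum_{l\ge0}\big(2^{-l}+2Be^{-\lambda\sqrt l}\big)e^{(\lambda/2)\sqrt{l+1}}<\infty .$$
The first $k_0$ terms are bounded as well, so (1.2) would hold. This proves the claim.

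We choose rows $n_1<n_2<\cdots$ inductively. At stage $i$, let $k_0=\max_{j<i}k_{n_j}$, with $k_0=0$ for $i=1$. Put $\kappa_i=\kappa_1/i$, and use (2.8) with $\lambda=\kappa_i/32$ and $B=256i^2$. Take $n_i$ so large that
$$A_{n_i}\le2^{-i},\qquad \sum_{k\le k_0}|a_{n_ik}|\le2^{-i}.$$
Let $U_i$ consist of $2^K$ of the indices counted by $N_{n_il}$. On $U_i$, in increasing order, place the signs of Lemma 2.6 with parameter $\kappa_i$, each multiplied by $\operatorname{sgn}a_{n_ik}$. Use independent vectors for different $i$, and independent signs at all remaining indices. This defines $\{X_k\}$.

The set $U_i$ lies entirely before $U_{i+1}$, so a cut splits at most one of these sets. Thus
$$\varphi(n)\le C\sup\{\kappa_i:\operatorname{diam}U_i\ge n\}\to0 .$$
The variables $W_i=\sum_{k\in U_i}a_{n_ik}X_k$ are independent. By (2.6) and (2.8), $P(|W_i|\ge i)\ge2^{-8}$. Hence they are not bounded in probability, and $\limsup|W_i|=\infty$ a.s. by the Borel–Cantelli lemma.

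The rest of row $n_i$ consists of a part bounded by $2^{-i}$ and a sum of independent centered terms with variance at most $2^{-i}$. It tends to zero a.s., and (ii) follows. □

*Proof of Theorem 1.2* If $\sum\Phi_\lambda(c_k)<\infty$, then Lemma 2.5 gives
$$E\sup_{m>n}\Big|\sum_{n<k\le m}c_kX_k\Big|^2\to0,$$
so the series converges a.s.

Suppose that the condition fails. If $\sum c_k^2=\infty$, independent signs give a.s. divergence. Otherwise, divide the integers into consecutive finite blocks $B_i$ with $\sum_{k\in B_i}\Phi_{1/i}(c_k)\ge i$. The rows $a_{ik}=c_kI(k\in B_i)$ tend to zero in $\ell^2$ and violate (1.2). By Theorem 1.1(ii), the block sums are a.s. unbounded for some φ-mixing sequence of signs. □

*Proof of Corollary 1.1* If the lower limit is positive, (2.2) shows that $c_k=\|Y_k\|_2/k$ satisfies $\sum\Phi_\lambda(c_k)<\infty$ for some $\lambda$. Apply Theorem 1.2 to the normalized variables and use Kronecker's lemma.

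If it is zero, choose $N_{i+1}\ge2N_i$ with $\log(i^2\omega(N_i))=o(\sqrt{\log N_i})$. Put $y_k=i^{-1}(N_i/\omega(N_i))^{1/2}$ on $B_i=(N_i/2,N_i]$, and $y_k=0$ elsewhere. Then $\sum\omega(k)y_k^2/k^2\le4\sum i^{-2}$. The rows $a_{ik}=y_kI(k\in B_i)/N_i$ tend to zero in $\ell^2$, while for every $\lambda>0$
$$\sum_k\Phi_\lambda(a_{ik})\ge\frac{\exp(\lambda\sqrt{(\log N_i)/2})}{2i^2\omega(N_i)}\to\infty .$$
With the signs of Theorem 1.1(ii), the sequence $Y_k=y_kX_k$ satisfies $\limsup|n^{-1}\sum_{k\le n}Y_k|=\infty$ a.s. □

Two auxiliary laws of large numbers are needed in Section 3.

**Lemma 2.7** *Let $\{Y_k\}$ be identically distributed and φ-mixing.*

*(i) If $E|Y_1|<\infty$, then $n^{-1}\sum_{k\le n}Y_k\to EY_1$ a.s.*

*(ii) If $EY_1=0$, $EY_1^2<\infty$ and $\sum_{k\le n}a_{nk}^2\le1/n$, then $\sum_{k\le n}a_{nk}Y_k\to0$ a.s.*

*Proof* (i) We use the subsequence method of Etemadi (1981). We may assume that $Y_k\ge0$ and, by passing to residue classes, that $\varphi(1)\le\kappa_0$. Let $E_0=[0,1]$ and $E_l=(2^{l-1},2^l]$ for $l\ge1$. The numbers $q_l=2^lP(Y_1\in E_l)$ are summable.

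By (2.3), the sum of $Y_kI(Y_k\in E_l)$ over a block of at most $2^l$ indices has second moment at most $C4^l(q_l^2+q_l)\le C4^lq_l$. For $l\le L_n=\lceil\log_2n\rceil$, at most $3n2^{-l}$ such blocks cover $\{1,\dots,n\}$. The factor in Lemma 2.4 for $N$ variables is at most $CN^{3/2}$. Hence the level-$l$ sum has standard deviation at most $Cn(2^l/n)^{1/4}q_l^{1/2}$.

For $T_n=\sum_{k\le n}Y_kI(Y_k\le2^{L_n})$, the Minkowski and Cauchy–Schwarz inequalities give
$$n^{-2}\operatorname{Var}T_n\le C\sum_{l\le L_n}(2^l/n)^{1/4}q_l .$$
This is summable along $n=\lfloor\alpha^j\rfloor$ for each $\alpha>1$. Also, $ET_n/n\to EY_1$, and a.s. $T_n=\sum_{k\le n}Y_k$ for large $n$. The assertion therefore holds along these subsequences. Monotonicity and $\alpha\downarrow1$ give it for all $n$.

(ii) For uniformly bounded centered φ-mixing variables, this is the case $\alpha=2$ of Lemma 2.3 of Hu et al. (2017). We truncate as they do. Let $Z_k$ be the centered version of $Y_kI(|Y_k|>\Delta)$. By the Cauchy–Schwarz inequality and (i), $\limsup|\sum a_{nk}Z_k|\le\|Z_1\|_2$ a.s. Now let $\Delta\to\infty$. □

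## 3 Applications

In the simple linear EV model one observes
$$\eta_k=\theta+\beta x_k+\varepsilon_k,\qquad\xi_k=x_k+\delta_k,\qquad k\ge1, \tag{3.1}$$
where $\theta$, $\beta$ and the design $\{x_k\}$ are unknown constants. With bars denoting averages of the first $n$ terms, the least-squares estimators are
$$\hat\beta_n=Q_n^{-1}\sum_{k\le n}(\xi_k-\bar\xi_n)\eta_k,\qquad\hat\theta_n=\bar\eta_n-\hat\beta_n\bar\xi_n,\qquad Q_n=\sum_{k\le n}(\xi_k-\bar\xi_n)^2 .$$
Call the errors *admissible* if $\{(\varepsilon_k,\delta_k)\}$ is identically distributed and φ-mixing, and both components have zero mean and finite positive variance. Put
$$s_n=\sum_{k\le n}(x_k-\bar x_n)^2,\qquad s_n^*=\max(n,s_n),\qquad r_n=\bar x_n^2/s_n^*,$$
$$e_k=\varepsilon_k-\beta\delta_k,\qquad\gamma=E\delta_1e_1 .$$

Liu and Chen (2005) studied weak consistency of $\hat\theta_n$ for independent errors. The relevant design condition is
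$$n\bar x_n/s_n^*\to0. \tag{3.2}$$
Theorem 3.2 of Hu et al. (2017) shows that (3.2) gives strong consistency for ψ-mixing errors under the additional hypothesis $r_n=O(1/n)$. For φ-mixing errors, the exact additional condition is
$$\sup_n\sum_{k\le n}\Phi_\lambda(w_{nk})<\infty\ \text{ for some }\lambda>0,\qquad w_{nk}=\frac{\bar x_n(x_k-\bar x_n)}{s_n^*}. \tag{3.3}$$

**Theorem 3.1** *Fix $\theta$, $\beta$ and the design in (3.1). Then $\hat\theta_n\to\theta$ a.s. for all admissible errors if and only if (3.2) and (3.3) both hold. Moreover:*

*(i) Suppose that (3.3) holds and the errors are admissible with $\gamma\ne0$. Then $\hat\theta_n\to\theta$ a.s. if and only if (3.2) holds.*

*(ii) Suppose that (3.2) holds and (3.3) fails. Then there are admissible errors for which $\hat\theta_n$ is not bounded in probability and $\limsup|\hat\theta_n-\theta|=\infty$ a.s. The $\varepsilon_k$ can be taken to be signs, and the $\delta_k$ to be independent signs that are independent of $\{\varepsilon_k\}$.*

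We begin with two observations that hold for every design.

First, let the errors be admissible. Lemma 2.7(ii) applies to the weights $(x_k-\bar x_n)/s_n^*$. Together with Lemma 2.7(i), it gives, almost surely,
$$Q_n=s_n+nE\delta_1^2+o(s_n^*),\qquad\sum_{k\le n}(x_k-\bar x_n)e_k=o(s_n^*),\qquad\sum_{k\le n}(\delta_k-\bar\delta_n)e_k=n(\gamma+o(1)).$$
Thus $s_n^*/Q_n$ eventually lies between two positive constants, and
$$\hat\beta_n-\beta=O(n/s_n^*)+o(1)\quad\text{a.s.} \tag{3.4}$$
Put $W_n=\sum_{k\le n}w_{nk}e_k$. Since $\hat\theta_n-\theta=\bar e_n-\bar\xi_n(\hat\beta_n-\beta)$, we obtain
$$\hat\theta_n-\theta=-\frac{s_n^*}{Q_n}\Big\{W_n+(\gamma+o(1))\frac{n\bar x_n}{s_n^*}\Big\}+o(1)\quad\text{a.s.} \tag{3.5}$$

Second, the numbers $r_n$ have a summability property, of the kind that underlies the consistency theorem of Lai et al. (1979) for ordinary regression. Let $m_j$ be the last $n$ with $s_n^*<2^{j+1}$, so that $m_0=1$. For $j\ge1$, let $R_j$ be the maximum of $r_n$ over $m_{j-1}<n\le m_j$, with $R_j=0$ if this range is empty. The analysis of variance identity gives
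$$(\bar x_n-\bar x_m)^2\le s_n(1/m-1/n),\qquad m<n .$$
With $d_j^2=1/m_{j-1}-1/m_j$, telescoping yields
$$R_j^{1/2}\le2^{-j/2}|x_1|+\sqrt2\sum_{i=1}^j2^{-(j-i)/2}d_i .$$
Since $\sum d_j^2\le1$, Young's convolution inequality gives
$$\sum_jR_j<\infty,\qquad\text{and in particular}\qquad\sum_kw_{nk}^2\le r_n\to0. \tag{3.6}$$

*Proof of sufficiency* We show that (3.3) implies $W_n\to0$ a.s. In view of (3.5), this proves both sufficiency and (i).

If $\bar x_n=0$, then $W_n=0$. Divide the remaining $n\ge2$ into the finite groups
$$G_{jl}=\{n:m_{j-1}<n\le m_j,\ 2^{-l-1}<r_n\le2^{-l}\},\qquad j\ge1,\ l\in\mathbb Z .$$
Let $\mathcal N$ be the set of last elements of the nonempty groups. By (3.6),
$$\sum_{\nu\in\mathcal N}r_\nu\le4\sum_jR_j<\infty .$$
Theorem 1.1(i) therefore gives
$$\max_{m\le\nu}\Big|\sum_{k\le m}w_{\nu k}e_k\Big|\to0\quad\text{a.s. as }\nu\to\infty\text{ in }\mathcal N. \tag{3.7}$$

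Let $\nu$ be the last element of the group containing $n$. Within a group, $|\bar x_n|/s_n^*=(r_n/s_n^*)^{1/2}$ varies by at most a factor of $2$. Hence, for all $k\le n$,
$$w_{nk}=q_nw_{\nu k}+h_n,\qquad\text{where }|q_n|\le2\text{ and }h_n=\bar x_n(\bar x_\nu-\bar x_n)/s_n^* .$$
By (3.7), it remains to show that $h_n\sum_{k\le n}e_k\to0$ a.s.

Write $h_n=w_{nk}-q_nw_{\nu k}$ and sum over $k\le n$. By (3.6), (2.1) and (3.3),
$$nh_n^2\le Cr_n\to0,\qquad n\Phi_\lambda(h_n)\le C .$$
For large $n$, the first bound gives $|h_n|\le n^{-1/2}$. The second then gives
$$|h_n|\le Cc_n,\qquad c_n=n^{-1/2}\exp\{-(\lambda/3)\sqrt{\log n}\}.$$
The sequence $\{c_n\}$ satisfies the condition of Theorem 1.2. By Kronecker's lemma, $c_n\sum_{k\le n}e_k\to0$ a.s., as required.

*Proof of necessity* Suppose that (3.2) fails. Take independent signs $\delta_k$ and put $\varepsilon_k=c\delta_k$ with $c\notin\{0,\beta\}$. Then $\gamma\ne0$, and $W_n\to0$ in $L^2$ by (3.6). By (3.5), $\hat\theta_n$ does not converge to $\theta$ in probability.

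Now suppose that (3.2) holds and (3.3) fails. By (3.6), we can choose increasing $n_i$ with $r_{n_i}\le2^{-i}$ and $\sum_k\Phi_{1/i}(w_{n_ik})\ge i$. These rows violate (1.2). Let $\{\varepsilon_k\}$ be the signs supplied for them by Theorem 1.1(ii). Let $\{\delta_k\}$ be independent signs, independent of $\{\varepsilon_k\}$.

These errors are admissible, and $\sum_kw_{n_ik}\delta_k\to0$ a.s. because the variances are summable. So $W_{n_i}$ is not bounded in probability and $\limsup|W_{n_i}|=\infty$ a.s. Formula (3.5) proves (ii). □

We can now determine how far the hypothesis $r_n=O(1/n)$ can be weakened.

**Theorem 3.2** *(i) If (3.2) holds and $r_n=O(e^{-\lambda\sqrt{\log n}})$ for some $\lambda>0$, then $\hat\theta_n\to\theta$ a.s. for all admissible errors.*

*(ii) Let $b_n>0$ decrease to $0$ with $\log(1/b_n)=o(\sqrt{\log n})$. There is a design satisfying (3.2), $s_n/n\to\infty$ and $r_n=O(b_n)$, and there are bounded admissible errors, such that*
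$$\hat\beta_n\to\beta\quad\text{a.s.},\qquad\limsup_n|\hat\theta_n-\theta|=\infty\quad\text{a.s.}$$

*Proof* (i) By (2.2),
$$\sum_k\Phi_\lambda(w_{nk})\le r_ne^{\lambda\sqrt{\log n}}+Cn\Phi_\lambda(1/n).$$
The right side is bounded, so Theorem 3.1 applies.

(ii) For large $m$, let $n(m)$ be the largest $n$ with $b_n\ge m^{-2}$. The assumption on $b_n$ gives $n(m)\ge2m$ and $\log m=o(\sqrt{\log n(m)})$. Start with a sufficiently long string of zeros. Continue the design in stages, where a stage that begins at index $m$ ends at $n=n(m)$.

In such a stage, choose $a\ge n^2$ so large that $|\bar x_{m-1}|\le a/2$ and $s_{m-1}\le a^2$. Choose $x_m$ so that $\bar x_m=a$, and put
$$x_k=a+(-1)^ka/\sqrt n,\qquad m<k\le n .$$
Below, $\asymp$ denotes equality up to absolute constant factors. We have
$$s_m=s_{m-1}+m(m-1)(a-\bar x_{m-1})^2\asymp m^2a^2 .$$
For $m\le l\le n$, we also have $|\bar x_l-a|\le a/(l\sqrt n)$ and $s_m\le s_l\le s_m+a^2$. Hence $s_l/l\to\infty$, and
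$$l\bar x_l/s_l^*=O(n/a)\to0,\qquad r_l\asymp m^{-2}\le b_l .$$

For $m<k\le n$ we have $|w_{nk}|\asymp m^{-2}n^{-1/2}$. Along the ends of the stages, therefore, for every $\lambda>0$,
$$\sum_k\Phi_\lambda(w_{nk})\ge C^{-1}m^{-4}\exp\big(\lambda\sqrt{(\log n)/2}\big)\to\infty .$$
Thus (3.3) fails, and Theorem 3.1(ii) supplies the errors. The slope is consistent by (3.4). □

*Remark 3.1* Part (i) is an improvement even for ψ-mixing errors. For $x_k=(\log k)^3$ we have $\bar x_n\sim(\log n)^3$ and $s_n\sim9n(\log n)^4$. This design satisfies the assumptions of part (i), although $nr_n\to\infty$.

*Remark 3.2* The converse in Theorem 3.2 of Hu et al. (2017) is printed with the assumption $E\varepsilon_1\delta_1-E\delta_1^2\ne0$. Formula (3.5) shows that the relevant quantity is $\gamma=E\varepsilon_1\delta_1-\beta E\delta_1^2$, as in their theorem on the slope.

## 4 Conclusions

For centered φ-mixing sequences with bounded variances and no prescribed rate, square summability of the weights must be replaced by summability of $\Phi_\lambda$ for some $\lambda>0$. This is exact for series and, in the form (1.2), for arrays whose rows tend to zero in $\ell^2$. Bounded, identically distributed variables already show that it is necessary.

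In the EV model, the least-squares intercept is strongly consistent for all admissible errors precisely when (3.2) and (3.3) hold. Under (3.2), a bound $\bar x_n^2/s_n^*=O(\exp(-\lambda\sqrt{\log n}))$ is enough, whereas a decreasing bound of the form $\exp(-o(\sqrt{\log n}))$ is not.

The sufficiency statements apply in particular to ψ-mixing sequences. The necessity statements concern the whole φ-mixing class, and we do not claim them for its stationary or ψ-mixing subclasses.
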